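# AN ELEMENTARY PROOF OF WIERZBICKI'S CONVERGENCE THEOREM, IN CORRECTED FORM, FOR A DOUBLE-PHASE AUGMENTED LAGRANGIAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wierzbicki's algorithm for nonconvex programming switches between a shifted penalty method and successive quadratic approximations. His theorem asserts convergence, with linear, superlinear, $n$-step quadratic or quadratic rate according to the quality of the Hessian approximations. It assumes a unique global solution, a boundedness condition, independent active gradients and strong second-order sufficiency, but not strict complementarity. This paper gives a self-contained proof of all five assertions. The local analysis rests on one inequality, proved by taking one scalar product.

The theorem is false if read literally, and it is proved here in corrected form. Two hypotheses of the original argument are made explicit: approximately global minimization in the first phase, and bounded Hessian approximations giving uniformly convex subproblems in the second. Three further corrections are justified by examples. The bounded level set must have its level above the optimal value. A rejected step must not cause a repeated multiplier update, unless the penalty coefficients stay bounded. Runs that remain forever in the second phase, away from the solution, must be excluded.

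## 1. INTRODUCTION

Multiplier methods tolerate poor starting points, while quadratic approximation methods are fast near a solution. An early combination of the two was proposed by Wierzbicki [16], and combinations of this type are still being developed [5, 6]. Their analysis is harder when some active constraints have zero multipliers, since the augmented Lagrangian function is then not twice differentiable at the solution.

The proof of Theorem 1 in [16] introduces a smooth function for every subset of these constraints and applies the implicit function theorem to each. It then quotes a stability theorem for quadratic programs, follows the changes of activity during a step case by case, and takes global convergence from Rockafellar [15].

Later local analyses use the strong regularity of Robinson [14] or the semistability and hemistability of Bonnans [3]; see [11]. They need two facts: the residual of the optimality conditions bounds the error, and the quadratic subproblem has a short step. The most elementary version known to the present author is that of Nurkanović [13, Theorem 3.1], which obtains each fact by quoting a Lipschitz stability theorem for parametric nonlinear programs. The approach of [3] works under weaker regularity assumptions than those of [16]. These local results do not, however, address the switching between phases or the growth of the penalty coefficient.

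Here both facts are obtained by substitution into a single inequality, Lemma 1, which is proved directly. No implicit function, sensitivity or duality theorem is used, and weakly active constraints need no separate treatment. The constants do not depend on the penalty coefficient, so the same inequality also controls the switching and keeps that coefficient bounded.

The ingredients have known antecedents. Estimation by coercivity and surjectivity, as in Lemma 1, is classical; see Hager [9] and Dontchev and Hager [7]. Lemma 2 is a form of the error bounds in [16] and in Hager and Gowda [10], and Lemma 3 corresponds to Lemmas 3 and 4 of [16]. Lemma 4 uses Everett's comparison argument [8]; compare [2]. The argument bounding the penalty coefficient follows [4, 1, 12]. The identification of active constraints and the last step, from the residual estimate to the rates, follow [16]. The contribution of this paper is the reduction of the whole theorem to these few direct estimates, together with its corrected statement.

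## 2. PRELIMINARIES

### 2.1. The problem and the assumptions

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. The problem is

$$(1)\qquad \text{minimize } f(x)\ \text{ subject to }\ g(x)\le 0 .$$

Norms are Euclidean, $g_x$ is the Jacobian matrix with rows $g_{ix}$, and a star denotes transposition. The Lagrangian function is $L(y,x)=f(x)+\langle y,g(x)\rangle$, so that $L_x=f_x+g_x^*y$. The following is assumed throughout.

**(P1)** The function $f$ is bounded below and (1) has a unique global solution $\hat x$. The set $\{x: f(x)\le\alpha_1,\ \|g(x)_+\|\le\delta_1\}$ is bounded for some $\alpha_1>f(\hat x)$ and $\delta_1>0$.

**(P2)** The gradients $g_{ix}(\hat x)$, $i\in\hat A=\{i:g_i(\hat x)=0\}$, are linearly independent. The multiplier vector is denoted by $\hat y$. Thus $L_x(\hat y,\hat x)=0$, $\hat y\ge0$, and $\hat S=\{i:\hat y_i>0\}\subset\hat A$.

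**(P3)** The matrix $W=L_{xx}(\hat y,\hat x)$ is positive definite on $\{u: g_{ix}(\hat x)u=0,\ i\in\hat S\}$.

Let $P$ be the projection of $\mathbb R^m$ that sets the components outside $\hat S$ to zero. Given a constant $K$, a symmetric matrix $M$ and a number $\sigma\ge0$ are called *admissible at $x$* if

$$(2)\qquad \|M\|\le K,\qquad \langle u,Mu\rangle+\sigma\|Pg_x(x)u\|^2\ge \|u\|^2/K\quad\text{for all }u .$$

For some $\sigma_0$ and all large $K$, the pair $(W,\sigma_0)$ is admissible at every $x$ near $\hat x$. Indeed, if there were unit vectors $u_j$ with $\langle u_j,Wu_j\rangle+j\|Pg_x(\hat x)u_j\|^2\le0$ for $j=1,2,\dots$, a cluster point would contradict (P3). Positive definiteness at $\hat x$ extends to nearby points by continuity. Such $\sigma_0$ and $K$ are fixed from now on.

### 2.2. The augmented Lagrangian function

For $y\ge0$ and $\rho>0$ put

$$(3)\qquad p=p(y,\rho,x)=(y+\rho g(x))_+,\qquad \Lambda(y,\rho,x)=f(x)+\frac{\|p\|^2-\|y\|^2}{2\rho}.$$

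The gradients of $\Lambda$ and the *residual* $d$ are

$$(4)\qquad \Lambda_x=L_x(p,x),\qquad \Lambda_y=\frac{p-y}{\rho}\ \ge\ g(x),\qquad d=d(y,\rho,x)=\|(\Lambda_y,\Lambda_x)\| .$$

## 3. ESTIMATES FOR AUGMENTED LAGRANGIANS AND THEIR QUADRATIC APPROXIMATIONS

In this section $e=x-\hat x$, and functions without an argument are evaluated at $x$. Unless stated otherwise, the estimates $O(\cdot)$ and $o(\cdot)$ depend only on the problem and on $K$.

### 3.1. The basic inequality

*Lemma 1. Let $x$ be sufficiently near $\hat x$ and let $(M,\sigma)$ be admissible at $x$. Let $\lambda,w\in\mathbb R^m$ satisfy*

$$(5)\qquad \lambda_i\ge0\ge w_i,\quad \lambda_iw_i=0\quad (i\in\hat A);\qquad \lambda_i=0\quad(i\notin\hat A).$$

*Then, for every $s\in\mathbb R^n$,*

$$(6)\qquad \|e+s\|+\|\lambda-\hat y\|\le O(R)+o(\|e\|),$$

*where*

$$R=\|L_x(\lambda+\sigma Pw,x)+Ms\|+\|g+g_xs-w\|+\|(M-W)e\| .$$

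*Proof.* For $i\in\hat A$ one has $g_i=g_{ix}e+o(\|e\|)$. By (P2), the matrix of these rows $g_{ix}$ has a right inverse that is bounded near $\hat x$. Hence there is a vector $u$ with

$$g_{ix}u=w_i\quad(i\in\hat A),\qquad \|u-e-s\|\le O(R)+o(\|e\|).$$

Put $\mu=\lambda+\sigma Pw$ and $a=Mu+g_x^*(\mu-\hat y)$. The identity

$$a=[L_x(\mu,x)+Ms]+(M-W)e+M(u-e-s)-[L_x(\hat y,x)-We]$$

shows that $\|a\|\le O(R)+o(\|e\|)$. Since $\mu-\hat y$ vanishes outside $\hat A$, (5) and (2) give

$$\langle a,u\rangle=\langle u,Mu\rangle+\langle\mu-\hat y,w\rangle=\langle u,Mu\rangle+\sigma\|Pg_xu\|^2-\langle\hat y,w\rangle\ \ge\ \|u\|^2/K .$$

Thus $\|u\|\le K\|a\|$. Then $g_x^*(\mu-\hat y)=a-Mu$ and (P2) give $\mu-\hat y=O(\|a\|)$. Finally, $\lambda=\mu_+$ by (5), so $\|\lambda-\hat y\|\le\|\mu-\hat y\|$. ∎

### 3.2. Estimation of the distance to the solution

*Lemma 2. There is $\delta>0$ such that, for all $y\ge0$ and $\rho>0$, the conditions $\|e\|\le\delta$ and $d\le\delta$ imply*

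$$(7)\qquad \|e\|+\|p-\hat y\|=O(d).$$

*Proof.* Put $w=g-\Lambda_y=\min(g+y/\rho,0)$. Then $p\ge0\ge w$ and $p_iw_i=0$ for all $i$. For small $\delta$ and $i\notin\hat A$ one has $w_i<0$, hence $p_i=0$. So $(p,w)$ satisfies (5).

The vector $g_x^*(p-\hat y)=\Lambda_x-L_x(\hat y,x)$ is $O(\delta)$, and by (P2) so is $p-\hat y$. Therefore $p_i>0$ on $\hat S$, and $Pw=0$. Apply Lemma 1 with $(M,\sigma)=(W,\sigma_0)$, $\lambda=p$ and $s=0$. Then $R=\|\Lambda_x\|+\|\Lambda_y\|$, and for small $\delta$ the term $o(\|e\|)$ is absorbed by the left side of (6). ∎

The number $\delta$ is now fixed, small enough that Lemma 1 applies when $\|e\|\le\delta$.

### 3.3. Properties of the quadratic programming problem

For a symmetric matrix $H$ and index sets $A,S$, consider the problem

$$(8)\qquad \begin{aligned}&\underset{s}{\text{minimize}}\quad \langle f_x,s\rangle+\tfrac12\langle s,Hs\rangle+\tfrac{\rho}{2}\sum_{i\in S}(g_i+g_{ix}s)^2\\ &\text{subject to}\quad g_i+g_{ix}s\le0,\quad i\in A .\end{aligned}$$

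Up to a constant in the objective, this is problem (51) of [16]. Its multiplier vector $\lambda$ is extended by zero outside $A$.

*Lemma 3. Let $\|e\|\le\delta$, $A=\hat A$, $S=\hat S$, and let $(H,\rho)$ be admissible at $x$. Then (8) has a unique solution $s$, and*

$$(9)\qquad \|s\|+\|\lambda-\hat y\|=O(\|e\|).$$

*Moreover, if $\rho$ is fixed, $y\ge0$ and $d=d(y,\rho,x)\to0$, then*

$$(10)\qquad d(\lambda,\rho,x+s)\le\|(L_{xx}(p,x)-H)s\|+o(d).$$

*The remainder in (10) may depend on $\rho$. It is $O(d^2)$ if $f_{xx}$ and $g_{ixx}$, $i\in\hat A$, are Lipschitz continuous near $\hat x$.*

*Proof.* Problem (8) is feasible by (P2) and strongly convex by (2), so it has a unique solution. With $w=g+g_xs$, its optimality conditions are (5) and

$$L_x(\lambda+\rho Pw,x)+Hs=0 .$$

In Lemma 1 with $(M,\sigma)=(H,\rho)$ one therefore has $R=\|(H-W)e\|$. This proves (9).

By (7) and (9), the vectors $e$, $s$, $p-\hat y$ and $\lambda-\hat y$ are all $O(d)$. For small $d$ it follows that $w_i<0$ outside $\hat A$, so $\lambda=(\lambda+\rho w)_+$. It also follows that $\lambda_i>0$ on $\hat S$, so $Pw=0$ and $L_x(\lambda,x)=-Hs$. Consequently

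$$\|p(\lambda,\rho,x+s)-\lambda\|\le\rho\|g(x+s)-w\|=O(\rho d^2),$$

and Taylor's formula gives

$$L_x(\lambda,x+s)=(L_{xx}(\lambda,x)-H)s+o(d).$$

Replacing $L_{xx}(\lambda,x)$ by $L_{xx}(p,x)$ changes the right side by $O(d^2)$, and (4) yields (10). The Taylor remainder involves only $f$ and the $g_i$ with $i\in\hat A$, so it is $O(d^2)$ under the Lipschitz condition. ∎

### 3.4. Approximate minima of the augmented Lagrangian

*Lemma 4. Let $y\ge0$, $\rho>0$ and $\Lambda(y,\rho,x)\le\inf\Lambda(y,\rho,\cdot)+\tau$. Then*

$$(11)\qquad \|p\|^2\le\|y\|^2+2\rho\,(f(\hat x)-\inf f+\tau).$$

*Moreover, $x\to\hat x$ as $\|\Lambda_y\|+\tau\to0$, uniformly in $y$ and $\rho$.*

*Proof.* Comparing $x$ with $\hat x$ gives (11), since $0\le p(y,\rho,\hat x)\le y$.

Consider any sequence of such data $(y,\rho,x,\tau)$ with $\|\Lambda_y\|+\tau\to0$. By (P2), there are points $z$ arbitrarily near $\hat x$ with all $g_i(z)<0$. For each of them, eventually $g(z)\le\Lambda_y$. Then $0\le p(y,\rho,z)\le p$, and comparing $x$ with $z$ gives $f(x)\le f(z)+\tau$. Hence $\limsup f(x)\le f(\hat x)$, while $g(x)_+\to0$ by (4). By (P1), the points $x$ are bounded and their only cluster point is $\hat x$. ∎

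## 4. THE DOUBLE-PHASE ALGORITHM

The data are $\gamma\in(0,1)$, $\kappa>1$, positive numbers $\theta,\zeta_g,\zeta_y,\rho^1,\varepsilon^1$, a vector $y^1\ge0$, and positive minimization tolerances $\tau^k\downarrow0$. In the notation of [16], $\varepsilon_y^k=\varepsilon^k$ and $\varepsilon_x^k=\theta\varepsilon^k$. The final stopping rule is omitted, so every run is infinite.

Iteration $k$ is of type A or B, and the first one is of type A. It produces a trial pair $(y,x)$ and *succeeds* if

$$(12)\qquad \|\Lambda_x(y,\rho^k,x)\|\le\theta\varepsilon^k,\qquad \|\Lambda_y(y,\rho^k,x)\|\le\varepsilon^k .$$

After a success, set $x^{k+1}=x$, $q^{k+1}=p(y,\rho^k,x)$ and $\varepsilon^{k+1}=\gamma\varepsilon^k$, and go to B. Quantities not mentioned keep their values.

### A. First Phase

Find $x^k$ such that

$$(13)\qquad \Lambda(y^k,\rho^k,x^k)\le\inf\Lambda(y^k,\rho^k,\cdot)+\tau^k,\qquad \|\Lambda_x(y^k,\rho^k,x^k)\|\le\theta\varepsilon^k .$$

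The trial pair is $(y^k,x^k)$.

- After a success, set $y^{k+1}=q^{k+1}$.
- After a failure, set $\rho^{k+1}=\kappa\rho^k$, take for $y^{k+1}$ any of $y^1$, $y^k$, $p(y^k,\rho^k,x^k)$, and repeat A.

### B. Second Phase

Solve (8) at $x^k$ with the coefficient $\rho^k$, a symmetric matrix $H^k$, and the sets

$$(14)\qquad A^k=\{i: g_i(x^k)+y_i^k/\rho^k>-\zeta_g\sqrt{\varepsilon^k}\},\qquad S^k=\{i:y_i^k>\zeta_y\sqrt{\varepsilon^k}\}.$$

With the solution $s^k$ and multiplier $\lambda^k$, the trial pair is $(\lambda^k,x^k+s^k)$. An unsolvable subproblem counts as a failure.

- After a success, set $y_i^{k+1}=\lambda_i^k$ if $q_i^{k+1}>0$, and $y_i^{k+1}=0$ otherwise.
- After a failure, set $y^{k+1}=q^k$ and go to A.

*Comments.* A point satisfying (13) exists because $\Lambda$ is bounded below in $x$: it suffices to minimize $\Lambda+t(1+\|x\|^2)^{1/2}$ for small $t>0$. The minimization subroutine is assumed to deliver such a point, so its inner iterations are not modelled. All three multiplier choices after a failure of A occur in [16], and all are covered.

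The readjustment after a success of B affects only indices with $\lambda_i^k+\rho^kg_i(x^{k+1})\le0$. It leaves $p$ and $\Lambda_x$ unchanged and replaces those components of $\Lambda_y$ by zero. Hence it does not increase the residual.

After a failure of B, the first phase resumes with the multiplier $q^k$ of the last accepted pair. This agrees with the commentary in [16], where the rejected step is meant to leave the first phase undisturbed. The formula printed there is $y^{k+1}=p(y^k,\rho^k,x^k)$. It differs only when iteration $k-1$ is of type A, in which case it updates the multiplier twice at one point. That variant is treated in Section 5.2.

## 5. CONVERGENCE OF THE ALGORITHM

### 5.1. The convergence theorem

Write $p^k=p(y^k,\rho^k,x^k)$, $d^k=d(y^k,\rho^k,x^k)$ and $L_{xx}^k=L_{xx}(p^k,x^k)$. For B-iterations put

$$\Delta^k=\|(L^k_{xx}-H^k)s^k\| .$$

The matrices $H^k$ may be generated in any way, subject to the following condition.

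**(H)** For some $K$ and all sufficiently late B-iterations, $\|H^k\|\le K$ and the eigenvalues of $H^k+\rho^k\sum_{i\in S^k}g_{ix}(x^k)^*g_{ix}(x^k)$ are at least $1/K$.

A run is called *stray* if, from some iteration on, it uses only the second phase and stays outside a neighborhood of $\hat x$. In particular, a run that returns to the first phase infinitely often is not stray.

*Theorem 1. Assume (P1)–(P3) and (H). Every run of the algorithm of Section 4 that is not stray has the following properties.*

*a) $(y^k,x^k)\to(\hat y,\hat x)$, and $\rho^k$ is eventually constant.*

*b) For the chosen $\gamma$ there are $\alpha,\beta>0$, depending only on the problem, the parameters and $K$, and an index $k_1$ such that the following holds for $k\ge k_1$. Every A-iteration succeeds. Every B-iteration has a step with $\|s^k\|\le\alpha d^k$, and if $\Delta^k\le\beta d^k$, it succeeds and $d^{k+1}\le\gamma d^k$. Hence, if $\Delta^k\le\beta d^k$ in all late B-iterations, only the second phase is eventually used and the convergence has rate $\gamma$.*

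*c) If $\Delta^k=o(d^k)$, then $d^{k+1}=o(d^k)$.*

*d) If $f_{xx}$ and $g_{ixx}$, $i\in\hat A$, are Lipschitz continuous near $\hat x$ and $\Delta^k=O(d^{k-n+1}d^k)$, then $d^{k+1}=O((d^{k-n+1})^2)$.*

*e) Under the same Lipschitz condition, if $H^k=L_{xx}^k$, then $d^{k+1}=O((d^k)^2)$.*

*Furthermore, no run is stray if (H) holds from the start and $\varepsilon^1,\tau^1$ are below a positive threshold depending only on the problem and on $\gamma,\theta,\zeta_g,\zeta_y,\rho^1,K$.*

Since $\|s^k\|\le\alpha d^k$, the conditions on $\Delta^k$ in b), c), d) hold if $\|L^k_{xx}-H^k\|$ is respectively at most $\beta/\alpha$, $o(1)$, $O(d^{k-n+1})$. Thus both versions of each assertion in [16] are included.

Condition (H) is not printed in Theorem 1 of [16]. It is the hypothesis of Lemma 3 there, in the uniform form in which the original proof uses it. Approximately global minimization is required in Section 2.4 of [16] for convergence to a global solution. The other differences are examined in Section 5.2.

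*Proof.* **Step 1: $\varepsilon^k\to0$.** Suppose that all iterations from some index on are failures of A. Then $\varepsilon^k$ is constant and $\rho^k$ grows geometrically. By (11), each of the three multiplier choices satisfies $\|y^{k+1}\|^2\le\|y^k\|^2+\mathrm{const}\cdot\rho^k$. Summing, and using (11) again, gives $\|y^k\|^2+\|p^k\|^2\le\mathrm{const}\cdot\rho^k$. Thus $\Lambda_y=(p^k-y^k)/\rho^k\to0$, and (12) eventually holds, a contradiction.

Every string of failures is therefore finite. There are infinitely many successes, and $\varepsilon^k\to0$.

**Step 2: the second phase stays near the solution.** Every B-iteration $k$ follows a success. If $\|x^k-\hat x\|\le\delta$ and $\varepsilon^k$ is small, then (12) and Lemma 2 give

$$(15)\qquad \|x^k-\hat x\|+\|q^k-\hat y\|=O(\varepsilon^k).$$

Call a B-iteration *good* if $\|x^k-\hat x\|\le\delta$, $A^k=\hat A$ and $S^k=\hat S$. The thresholds in (14) tend to zero more slowly than $\varepsilon^k$, and $\rho^k\ge\rho^1$. By (15), a late B-iteration is therefore good provided that

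$$(16)\qquad \|x^k-\hat x\|\le\delta,\qquad y^k-\hat y=O(\varepsilon^k).$$

For large $k$, (16) holds in each of the following situations.

(i) *Iteration $k-1$ is of type A.* Lemma 4 gives $\|x^k-\hat x\|\le\delta$, and (15) applies with $y^k=q^k$.

(ii) *Iteration $k-1$ is good.* By (9), and (15) at $k-1$, both $x^k-\hat x$ and $\lambda^{k-1}-\hat y$ are $O(\varepsilon^k)$. So (15) applies at $k$, and each $y_i^k$ equals $\lambda_i^{k-1}$ or $q_i^k$.

(iii) *Iteration $k-1$ is of type B, $\|x^k-\hat x\|\le\delta$, and the penalty coefficients are bounded.* Here (12) gives $\|y^k-q^k\|\le\|\lambda^{k-1}-q^k\|\le\rho^k\varepsilon^{k-1}$, and (15) applies.

The constants do not accumulate, since (15) comes afresh from (12) at every iteration. In (i) and (ii) they depend only on the problem and on $\gamma,\theta,K$.

If the first phase is used infinitely often, (i) and (ii) show by induction that all late B-iterations are good. Otherwise $\rho^k$ is bounded. Since the run is not stray, (iii) then supplies arbitrarily late good iterations, and (ii) gives the same conclusion.

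If (H) holds from the start and $\varepsilon^1,\tau^1$ are small enough, (i) and (ii) apply to every B-iteration of any run. Then (15) proves the last sentence of the theorem.

**Step 3: proof of a).** Suppose that A fails infinitely often, so that $\rho^k\to\infty$. By Step 1, infinitely many of these failures directly follow a failure of B. At such indices $k$ one has $y^k=q^{k-1}=\hat y+O(\varepsilon^k)$, and

$$r^k:=\|p^k-y^k\|/\rho^k>\varepsilon^k .$$

Along these indices, (11) gives $r^k\to0$, and Lemma 4 gives $x^k\to\hat x$. Also $d^k\le(1+\theta)r^k$. By Lemma 2,

$$\rho^kr^k\le\|p^k-\hat y\|+\|y^k-\hat y\|=O(r^k),$$

which contradicts $\rho^k\to\infty$.

Hence $\rho^k$ is eventually a constant $\rho$, and every late A-iteration $k$ succeeds. For such an iteration $y^k=q^{k-1}$ and $x^k=x^{k+1}$. Together with (15) and (16), this gives

$$(17)\qquad \|(y^k-\hat y,\ x^k-\hat x)\|=O(\varepsilon^k)\quad\text{for all large }k .$$

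**Step 4: proof of b)–e).** Let $k$ be a late B-iteration. If $k-1$ is of type B, then $p^k=q^k$. If it is of type A, then $y^k=p(y^{k-1},\rho,x^k)$, so $\|p^k-y^k\|\le\|y^k-y^{k-1}\|$. In both cases $p^k-\hat y=O(\varepsilon^k)$. By (4) and (17), $d^k\le C\varepsilon^k$ with $C$ independent of the run. By (7) and (9), $\|s^k\|\le\alpha d^k$.

Choose $\beta>0$ with $2\beta\le\gamma$ and $2\beta C\le\min(1,\theta)$. If $k$ is large and $\Delta^k\le\beta d^k$, then by (10) the trial pair has residual at most

$$2\beta d^k\le\min(1,\theta)\,\varepsilon^k .$$

So the iteration succeeds. The readjustment does not increase the residual, and therefore

$$(18)\qquad d^{k+1}\le\Delta^k+o(d^k)\le\gamma d^k .$$

This proves b).

Since $d^k\to0$, each of the hypotheses in c), d), e) implies $\Delta^k\le\beta d^k$ for large $k$. Then (18) holds for all large $k$, which gives c). Under the Lipschitz condition it becomes $d^{k+1}\le\Delta^k+O((d^k)^2)$. This gives e), and also d), because eventually $d^k\le d^{k-n+1}$. ∎

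For fixed $\rho$, the residual $d^k$ and the distance $\|(y^k-\hat y,x^k-\hat x)\|$ are eventually bounded by constant multiples of each other, by (4) and (7). The rates in c), d), e) therefore hold for the distance too.

### 5.2. The need for the corrections

In the following examples $n=m=1$, $y^1=0$ and $\theta=1$.

*Stray runs exist.* Assertion a) is false for every stray run, so excluding them loses no valid case. They can occur even with exact minimization and exact Hessians. Let $f(x)=x^2/2$. Choose a smooth $g$ that equals $x+7/4$ for $x\le-7/4$, is positive on $(-7/4,0]$, is at least $2$ on $[-3/2,0]$, and equals $2-x$ for $x\ge0$. Then (P1)–(P3) hold with $\hat x=-7/4$.

Take $\rho^1=\varepsilon^1=1$ and $H^k=1$. The global minimizer of $\Lambda(0,1,\cdot)$ is $x=1$, and it passes (12). The second phase then moves to $(y,x)=(2,2)$. This pair has zero residual, and the run stays there.

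*The repeated update can prevent convergence.* Use the printed rules of [16]: $y^{k+1}=p^k$ after a failure of B, and $y^{k+1}=y^1$ after a failure of A. Let $f(x)=(x-1)^2/2$ and $g(x)=x$, so that $(\hat y,\hat x)=(1,0)$. Take $H^k=2$, $\kappa=\rho^1=10$, $\gamma=\varepsilon^1=1/10$ and exact minimization. From a state with $y=0$, $\rho\ge10$ and $\varepsilon=1/\rho$, three iterations follow.

1. A succeeds at $x=1/(1+\rho)$, and the tolerance becomes $1/(10\rho)$.
2. B proposes the pair $(1+x,0)$, where $\Lambda_x=x$, and fails. The multiplier becomes $2\rho/(1+\rho)$.
3. A gives $|\Lambda_y|=(\rho-1)/(1+\rho)^2$ and fails.

The initial state then recurs with $10\rho$ in place of $\rho$. Thus $y^k=0$ infinitely often, and a) is false.

Nevertheless, *a)–e) hold for the printed rule whenever $\rho^k$ stays bounded*, with $\beta$ depending on its final value. This is the setting of the local analysis in [16], where $\rho$ is fixed. Steps 1 and 2 are unchanged, and the contradiction argument of Step 3 is not needed. Since $p(\cdot,\rho,\cdot)$ is locally Lipschitz, (15) and (16) give $p^k-\hat y=O(\varepsilon^k)$ at late B-iterations. Then (17) and Step 4 follow as before.

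*The level $\alpha_1=f(\hat x)$, allowed in [16], is not enough.* Let $f(x)=x^2/(1+x^4)$, $g\equiv-1$ and $H^k=1$. The level set for $\alpha_1=0$ is $\{0\}$. Yet every A-iteration may return a point $x\ge2$ satisfying (13), and the second phase moves such points to the right. Its steps are bounded and $|f_x|$ is of order $x^{-3}$, so it cannot meet the geometric tolerances forever. This run is not stray, and it does not converge to $\hat x=0$.

## 6. CONCLUSIONS

In the corrected form stated above, all five assertions of Wierzbicki's theorem follow from Lemma 1, Taylor's formula and comparisons of function values. Strict complementarity is unnecessary because the central estimate uses only $\langle\lambda,w\rangle=0$ and $\langle\hat y,w\rangle\le0$. These relations hold whichever weakly active constraints bind. Boundedness of the penalty coefficient, which was not established in [16], is obtained as part of the proof.
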